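# Standard Discrete Diffusion Samplers: Sublinear Step Complexity and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform-rate discrete diffusion models on $[S]^d$ are commonly sampled by $\tau$-leaping, the Euler method or Tweedie $\tau$-leaping. Liang, Liang, Lai and Shroff proved that these samplers reach KL error $\varepsilon$ in $\tilde O(d^2S/\varepsilon)$ steps. For $\tau$-leaping this was later reduced to $\tilde O(d/\varepsilon)$, and the factor $d$ has been regarded as a limitation of the sampler. We show that the Euler method and categorical $\tau$-leaping need only

$$\tilde O\Big(\sqrt{d/\varepsilon}+\min\big\{\mathcal D/\varepsilon,\ \sqrt{dS\mathcal D/\varepsilon}\big\}\Big)$$

steps, where $\mathcal D\le d\log S$ is the smaller of the target's total correlation and dual total correlation. For Tweedie $\tau$-leaping the first term can be replaced by $1$, which also improves the known adaptive rate $\tilde O(\mathcal D/\varepsilon)$ at high accuracy. The only assumption is a bound on the score-entropy loss at the grid points. For every fixed even $S$ and the standard step-size schedule, we prove lower bounds on the output error that match up to logarithmic factors, even with exact scores. The main tool is a comparison chain that has the true marginals but whose simultaneous jumps resemble those of the sampler.

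## 1 Introduction

Discrete diffusion models [1, 2, 3] generate $d$ tokens from a vocabulary of size $S$ by reversing a noising process. Each sampling step calls a score network once and updates all tokens in parallel. They use fewer network calls than autoregressive models only when the number of steps $N$ is below $d$.

For uniform noise, Ren et al. [5] gave a KL guarantee for $\tau$-leaping. Liang, Liang, Lai and Shroff [4] improved its step count to $\tilde O(d^2S/\varepsilon)$ for bounded score estimates, and extended it to the Euler method and Tweedie $\tau$-leaping. Dmitriev, Huang and Wei [6] removed the boundedness assumption and obtained $\tilde O(d/\varepsilon)$ for $\tau$-leaping.

A second line of work [7, 8, 9] studies samplers that draw each token from its estimated posterior marginal. With exact scores, this is Tweedie $\tau$-leaping. In those results the dimension is replaced by a measure $\mathcal D$ of the dependence among tokens, giving $\tilde O(\mathcal D/\varepsilon)$ steps.

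Two gaps remain. (1) **(Dimension dependence)** The bounds for $\tau$-leaping and the Euler method are at least linear in $d$. A lower bound in [6] has been read as showing that $\tau$-leaping cannot do better [7]. That bound is tied to the path-measure analysis, whereas the quantity of interest is the error of the output.

*Question 1: Can $\tau$-leaping and the Euler method converge in $o(d)$ steps?*

(2) **(Accuracy dependence)** All of these KL bounds decay as $1/N$, because they charge the sampler for the full dependence that it discards at each step.

*Question 2: What is the true worst-case output error as a function of $N$, $d$ and $\mathcal D$?*

We answer the first question affirmatively. We settle the second, up to logarithms, for fixed even $S$ and the schedule of [4].

### 1.1 Our Contributions

**A Comparison Chain with Rerouted Jumps:** We replace the reverse process by another chain with the same marginals. This reduces the cost of updating tokens independently from $\tilde O(\mathcal D/N)$ to $\tilde O\big(\frac{\mathcal D}{N}\min\{1,\frac{dS}{N}\}\big)$ for every token-wise sampler (Theorem 1).

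**Sublinear Guarantees for Standard Samplers:** We obtain the rates in Table 1 without bounded scores or any assumption on the target (Theorems 2 and 3). They are never worse than $\tilde O(d/\varepsilon)$. At fixed accuracy, the Euler method and categorical $\tau$-leaping take $\tilde O(\sqrt d+\mathcal D)$ steps.

**Matching Lower Bounds:** For fixed even $S$, both discretization terms in our bound are attained by the output law, up to logarithms (Theorem 4).

| Sampler | Bounded scores needed | Number of steps | Reference |
|---|---|---|---|
| $\tau$-leaping, Euler, Tweedie | yes | $d^2S/\varepsilon$ | [4] |
| $\tau$-leaping (modulo $S$) | no | $d/\varepsilon$ | [6] |
| Posterior marginals | no | $1+\mathrm{DTC}/\varepsilon$ | [7, 8]; see [9] for TC |
| $\tau$-leaping (any rule) | no | $\min\{d/\varepsilon,\sqrt{dS/\varepsilon}\}+N_{\rm dep}$ | Theorem 2 |
| $\tau$-leaping (categorical) | no | $\sqrt{d/\varepsilon}+N_{\rm dep}$ | Theorem 2 |
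| Euler | no | $\sqrt{d/\varepsilon}+N_{\rm dep}$ | Theorem 3 |
| Tweedie | no | $1+N_{\rm dep}$ | Theorem 3 |

*Table 1: Steps sufficient for KL error $O(\varepsilon_{\rm score}+\varepsilon)$, omitting logarithms. Here $N_{\rm dep}:=\min\{\mathcal D/\varepsilon,\sqrt{dS\mathcal D/\varepsilon}\}$. The versions of $\tau$-leaping are defined in Section 2.3.*

### 1.2 Related Works

**Theory on Discrete Diffusion Models:** The closest works are [4, 6, 7, 8, 9]. The first-order bound in terms of dual total correlation is due to [7, 8, 9]. As reported in [8], Wainwright [9] also obtained a rate adaptive to total correlation. Our Lemma 2 is a version of these results, and we claim no novelty for it. Wan et al. [10] give total variation bounds for $\tau$-leaping and Euler-type samplers with step counts quadratic in $d$.

Other works change the sampler, using uniformization [11], higher-order schemes [12] or Gibbs correctors [13]. Uniformization has no discretization error, but it takes a random number of steps, $\tilde O(d)$ on average, and needs score accuracy in continuous time.

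**Related Techniques:** For Gaussian diffusions, [14, 15] obtain better rates than a direct comparison with the reverse process gives. Auxiliary processes are also central to shifted composition [16]. Our routing estimate is a canonical-path argument in the style of [17]. Random codebooks of unknown size were used as hard instances in [18, 8] to prove query lower bounds with approximate scores. We borrow these instances and analyze them by a different argument.

## 2 Preliminaries of Discrete Diffusion Samplers

We work in the setting of [4].

### 2.1 The Forward Process

Let $q_0$ be any distribution on $[S]^d$, with $S\ge2$. Tokens evolve independently with rate matrix $\frac1S\mathbf 1\mathbf 1^\top-I$. After time $r$, each token has been resampled uniformly with probability $\sigma_r:=1-e^{-r}$. Write $P_r$ for this symmetric transition kernel and $q_r:=q_0P_r$. For all $x,i,a$ and $r>0$,

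$$q_r(a\mid x^{-i})\ge\frac{\sigma_r}{S},\qquad\text{and hence}\qquad \sum_{a\in[S]}\frac{q_r(x^{-i}\oplus_i a)}{q_r(x)}\le\frac S{\sigma_r}.\tag{1}$$

Here $x^{-i}\oplus_i a$ is $x$ with token $i$ set to $a$.

### 2.2 The Reverse Process

Fix $T\ge2$, $0<\delta\le1/2$ and a grid $0=t_0<\dots<t_N=T-\delta$. Put $r_k:=T-t_k$ and $h_k:=t_{k+1}-t_k$. Throughout,

$$h_k\le\kappa\min\{1,r_k\},\qquad \kappa\le1/20.\tag{2}$$

The *standard schedule* has $h_k=\kappa\min\{1,r_k\}$, except that the last step may be shorter. Since $0.63\min\{1,r\}\le\sigma_r\le\min\{1,r\}$ and $\sigma_{r-h}\ge\sigma_r-h$,

$$\frac{h_k}{\sigma_{r_k}}\le\frac{h_k}{\sigma_{r_{k+1}}}\le2\kappa,\qquad \sum_k\frac{h_k}{\sigma_{r_k}}\le\int_\delta^T\frac{dr}{\sigma_r}\le L:=T+\log\delta^{-1}.\tag{3}$$

In particular, the standard schedule has $1/\kappa\le N\le1+L/\kappa$. The exact reverse kernel of step $k$ is

$$K_k(x,y):=\frac{q_{r_{k+1}}(y)P_{h_k}(y,x)}{q_{r_k}(x)}.$$

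### 2.3 The Sampling Process

A *token-wise sampler* starts from the uniform law $\mathsf u$ and applies product kernels $\hat K_k(x,y)=\prod_i\hat K_k^i(x,y^i)$. Its output law is $p_{T-\delta}$.

Let $s_r(y,x)$ estimate $q_r(y)/q_r(x)$, and put $\phi(a,b):=a\log(a/b)-a+b$. The score-entropy loss [3] is

$$\mathcal L_{SE}(r;s_r):=\mathbb E_{x\sim q_r}\frac1S\sum_{y:\,\mathrm{Ham}(x,y)=1}\phi\Big(\frac{q_r(y)}{q_r(x)},s_r(y,x)\Big).$$

Fix a step with length $h=h_k$, a state $x$ and a coordinate $i$. For $a\ne x^i$, define

$$v_a:=\frac hS\,s_{r_k}(x^{-i}\oplus_ia,x),\qquad V:=\sum_{a\ne x^i}v_a.$$

**$\tau$-leaping:** Each $a\ne x^i$ fires an independent $\mathrm{Pois}(v_a)$ number of times. With no firing the token stays, and with exactly one it moves to the value that fired. A rule is needed for multiple firings.

- The *rejecting* rule [2] keeps the token, so the probability of moving to $a$ is $v_ae^{-V}$.
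- The *truncated* rule [4] uses the first firing, so this probability is $v_a(1-e^{-V})/V$.

We call these two rules *categorical*. We also allow any other rule with values in $[S]$, such as adding the displacements and then clipping or reducing modulo $S$.

**Euler method:** The token moves to $a$ with probability $v_a$.

**Tweedie $\tau$-leaping:** Put $g:=(e^h-1)/h$ and $\omega:=(1-e^{-h})/S$. Evaluating the matrix exponentials in [3, 4] gives the move probability

$$g\big(v_a-\omega(V+h/S)\big).\tag{4}$$

For arbitrary estimates, the last two formulas need not define probabilities. We therefore floor (4) at $gv_a/2$. For both samplers, if the move probabilities sum to more than $1/2$, we rescale them to sum to $1/2$.

These safeguards are inactive whenever the estimate has the denoiser form $\hat\pi(a)/\hat\pi(x^i)$ for a distribution $\hat\pi\ge\sigma_{r_k}/S$. This includes exact scores; see (9). They are also inactive for estimates in $[M^{-1},M]$, as in [4], once $\kappa\le1/(4M^2)$.

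### 2.4 Key Notations

A superscript $i$ on a distribution or kernel denotes its $i$-th marginal. For $X\sim q$, the total correlation and dual total correlation are

$$\mathrm{TC}(q):=\sum_iH(X^i)-H(X),\qquad \mathrm{DTC}(q):=H(X)-\sum_iH(X^i\mid X^{-i}).$$

For any product law,

$$\mathrm{KL}\big(q\,\|\otimes_ip^i\big)=\mathrm{TC}(q)+\sum_i\mathrm{KL}(q^i\|p^i).\tag{5}$$

We set $\mathcal D:=\min\{\mathrm{TC}(q_0),\mathrm{DTC}(q_0)\}\le H(q_0)\le d\log S$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants and are non-asymptotic. The symbol $\tilde O$ also hides logarithms of $d$, $S$ and $1/\varepsilon$.

## 3 Main Convergence Results

### 3.1 Convergence Guarantees for General Token-wise Samplers

Define

$$\Psi:=\kappa\mathcal D\,\min\big\{1,\ \kappa d\,(S+\log\delta^{-1})\big\}.$$

**Theorem 1.** *For every target, every grid satisfying (2) and every token-wise sampler,*

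$$\mathrm{KL}(q_\delta\|p_{T-\delta})\lesssim d(\log S)e^{-T}+\sum_{k=0}^{N-1}\sum_{i=1}^d\mathbb E_{x\sim q_{r_k}}\mathrm{KL}\big(K_k^i(x,\cdot)\|\hat K_k^i(x,\cdot)\big)+\Psi.$$

The middle term involves only one-token marginals, so $\Psi$ bounds the whole cost of updating tokens independently. The analyses in [7, 8, 9] correspond to the first branch of the minimum. The proof is in Appendix A.

### 3.2 Sublinear Dimension Dependence for $\tau$-leaping

We use Assumption 1 of [4] and drop its Assumption 2.

**Assumption 1 (Score Estimation Error).** $\sum_{k=0}^{N-1}h_k\mathcal L_{SE}(r_k;s_{r_k})\le\varepsilon_{\rm score}$.

**Theorem 2.** *Under Assumption 1 and (2), $\tau$-leaping satisfies*

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\lesssim d(\log S)e^{-T}+\varepsilon_{\rm score}+\Gamma\kappa^2dL+\Psi,\tag{6}$$

*with $\Gamma=1$ for the categorical rules and $\Gamma=\min\{S,1/\kappa\}$ for any other rule.*

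*For $0<\varepsilon\le1/2$, take $T=2+\log(d(\log S)/\varepsilon)$ and $\delta=\varepsilon^2/d$. With a categorical rule, the standard schedule makes both $\mathrm{KL}(q_\delta\|p_{T-\delta})$ and $\mathrm{KL}(q_0\|p_{T-\delta})$ at most $O(\varepsilon_{\rm score}+\varepsilon)$ in*

$$N=\tilde O\Big(\sqrt{d/\varepsilon}+\min\big\{\mathcal D/\varepsilon,\sqrt{dS\mathcal D/\varepsilon}\big\}\Big)$$

*steps. For any other rule, replace $\sqrt{d/\varepsilon}$ by $\min\{d/\varepsilon,\sqrt{dS/\varepsilon}\}$.*

The discretization term is $\tilde O(\kappa d^2S)$ in [4] and $\tilde O(\kappa d)$ in [6]. Since $\mathcal D\le d\log S$, the bound (6) recovers both step counts. For a target supported on at most $e^{\sqrt d}$ sequences, categorical $\tau$-leaping reaches fixed accuracy in $\tilde O(\sqrt d)$ steps.

### 3.3 Convergence Guarantees for Euler Method and Tweedie $\tau$-leaping

**Theorem 3.** *Under Assumption 1 and (2), the bound (6) holds with $\Gamma=1$ for the Euler method and $\Gamma=0$ for Tweedie $\tau$-leaping. With $T$ and $\delta$ as in Theorem 2, the same accuracy is reached in $\tilde O(\sqrt{d/\varepsilon}+N_{\rm dep})$ and $\tilde O(1+N_{\rm dep})$ steps, respectively.*

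For estimates of denoiser form, (4) is the leave-one-out sampler of [7] for uniform noise. Theorem 3 thus improves the rate $\mathcal D/\varepsilon$ for that sampler when $\varepsilon\ll\mathcal D/(dS)$, up to logarithms. Theorems 2 and 3 are proved in Appendix B.

### 3.4 Matching Lower Bounds

**Theorem 4.** *There is a universal constant $C_0$ with the following property. Let $S$ be even, and use exact scores and the standard schedule. Consider the Euler method, Tweedie $\tau$-leaping, categorical $\tau$-leaping or, if $S=2$, $\tau$-leaping modulo $2$.*

*(a) If $C_0T\le D\le d$ and $\kappa\le1/(C_0T)$, some target with $\mathcal D\le D$ satisfies*

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\gtrsim\kappa D\min\{1,\kappa d\}.$$

*(b) For each of these samplers except Tweedie $\tau$-leaping, some target with $\mathcal D=0$ satisfies $\mathrm{KL}(q_\delta\|p_{T-\delta})\gtrsim\kappa^2d$.*

Fix an even $S$, and suppose that $2\log\kappa^{-1}\le T\le1/(C_0\kappa)$. For the Euler method and categorical $\tau$-leaping with exact scores, the worst error over targets with $\mathcal D\le D\le d$ is then

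$$\frac d{N^2}+\frac DN\min\Big\{1,\frac dN\Big\},$$

up to powers of $L$. When $D<C_0T$, part (b) alone gives this conclusion. The proof is in Appendix C.

## 4 Proof Sketch of Theorem 2

**Comparison with earlier approaches:** The proofs in [4, 6] compare jump rates throughout each step, which costs $\kappa d$ even for simple product targets. We compare transition probabilities on the grid, as in [7, 8]. We also change the chain against which the sampler is compared.

**Step 1: Decomposing total error (Equation (7)).** The KL chain rule applies to any kernels that carry $q_{r_k}$ to $q_{r_{k+1}}$. Each step then costs the total correlation of that kernel plus its one-token errors. For the true reverse kernels, the total correlations sum to $O(\kappa\mathcal D)$ (Lemma 2).

**Step 2: Rerouting double jumps (Lemma 3).** When $\kappa dS$ is small, we give double jumps the probabilities they would have under a product kernel. We restore the marginals by sending each discrepancy along two single jumps. The mass routed through an edge is only an $O(\kappa dS)$ fraction of the single-jump mass already there. Since KL divergence is locally quadratic, the cost falls by that factor.

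**Step 3: Bounding one-token errors (Lemma 4).** With exact scores and a categorical rule, each move probability has relative error $O(\kappa)$. A token moves with average probability $O(h_k)$, so its KL error is $O(\kappa^2h_k)$. Score errors add a constant multiple of the score-entropy loss.

## 5 Conclusion

The standard samplers for uniform-rate diffusion adapt to the dependence in the target and can converge in far fewer than $d$ steps. For fixed even $S$, our bounds determine their worst-case output error on the standard schedule up to logarithms. We have not determined the optimal dependence on $S$ in $\Psi$ or for non-categorical rules. Our lower bounds also do not cover other schedules.

## References

[1] J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.

[2] A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.

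[3] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.

[4] Y. Liang, Y. Liang, L. Lai, N. Shroff. Discrete diffusion models: Novel analysis and new sampler guarantees. NeurIPS, 2025. arXiv:2509.16756.

[5] Y. Ren, H. Chen, G. Rotskoff, L. Ying. How discrete and continuous diffusion meet. arXiv:2410.03601.

[6] D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.

[7] D. Dmitriev, Z. Huang, Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.

[8] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

[9] M. J. Wainwright. Preprint, 2026, as described under "Concurrent work" in [8].

[10] Z. Wan et al. Corrected samplers for discrete flow models. arXiv:2601.22519.

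[11] H. Chen, L. Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. 2024.

[12] Y. Ren et al. Fast solvers for discrete diffusion models. arXiv:2502.00234.

[13] Y. Liang, N. Shroff, Y. Liang. From scores to Gibbs correctors. arXiv:2605.27352.

[14] G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. 2024.

[15] N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. 2025.

[16] J. Altschuler, S. Chewi. Shifted composition III: Local error framework for KL divergence. 2024.

[17] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. Annals of Applied Probability, 1991.

[18] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

# Appendix

## A Proof of Theorem 1

For probability vectors, $\mathrm{KL}(q\|p)=\sum_x\phi(q(x),p(x))$. We use the following facts throughout. Lemmas 1–3 are proved in Appendix D.

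**Lemma 1.** *The function $\phi$ is homogeneous of degree one. For positive arguments:*

1. *$\phi(\sum_ja_j,\sum_jb_j)\le\sum_j\phi(a_j,b_j)$.*
2. *$\frac{(a-b)^2}{2\max\{a,b\}}\le\phi(a,b)\le\frac{(a-b)^2}{2\min\{a,b\}}$.*
3. *$(\sqrt a-\sqrt b)^2\le\phi(a,b)\lesssim(1+\log_+(a/b))(\sqrt a-\sqrt b)^2$.*
4. *If $a\le2b$, then $\phi(a,c)\lesssim\phi(a,b)+\phi(b,c)$.*

### A.1 Step 1: Decomposing total error

Let $\tilde K_k$ be any kernels with $q_{r_k}\tilde K_k=q_{r_{k+1}}$. Started from $q_T$, their chain ends at $q_\delta$. Data processing, the chain rule and (5) give

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\le\mathrm{KL}(q_T\|\mathsf u)+\sum_k\mathbb E_{x\sim q_{r_k}}\Big[\mathrm{TC}(\tilde K_k(x,\cdot))+\sum_i\mathrm{KL}\big(\tilde K_k^i(x,\cdot)\|\hat K_k^i(x,\cdot)\big)\Big].\tag{7}$$

Convexity, first in $q_0$ and then within each token, gives $\mathrm{KL}(q_T\|\mathsf u)\le d(\log S)e^{-T}$.

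### A.2 Step 2: Bounding the dependence in the reverse kernels

Put $\Phi_k:=\mathbb E_{x\sim q_{r_k}}\mathrm{TC}(K_k(x,\cdot))$.

**Lemma 2 (cf. [7, 8, 9]).** *$\sum_k\Phi_k\le4\kappa\mathcal D$.*

If $\kappa d(S+\log\delta^{-1})>1/48$, taking $\tilde K_k=K_k$ in (7) proves the theorem.

### A.3 Step 3: Changing the comparison chain

**Lemma 3.** *Suppose $\kappa dS\le1/48$. For each $k$ there is a kernel $\tilde K_k$ with $q_{r_k}\tilde K_k=q_{r_{k+1}}$ and $\tilde K_k^i\le2K_k^i$ for all $i$, such that*

$$\mathbb E_{x\sim q_{r_k}}\Big[\mathrm{TC}(\tilde K_k(x,\cdot))+\sum_i\mathrm{KL}\big(\tilde K_k^i(x,\cdot)\|K_k^i(x,\cdot)\big)\Big]\lesssim\kappa d(S+\log\delta^{-1})\,\Phi_k.$$

In the remaining case, use these kernels in (7). By Lemma 1(4),

$$\mathrm{KL}(\tilde K_k^i\|\hat K_k^i)\lesssim\mathrm{KL}(\tilde K_k^i\|K_k^i)+\mathrm{KL}(K_k^i\|\hat K_k^i).$$

Lemmas 2 and 3 now give Theorem 1. ∎

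## B Proof of Theorems 2 and 3

We may assume $\varepsilon_{\rm score}<\infty$, so every $v_a$ is positive.

### B.1 Step 1: Computing the exact one-token kernel

Fix $k,x,i$. Write $h=h_k$, $\sigma=\sigma_{r_k}$, $b=x^i$ and $\pi=q_{r_k}(\cdot\mid x^{-i})$. Abbreviate $K_a=K_k^i(x,a)$ and $\hat K_a=\hat K_k^i(x,a)$. Sums over $a$ exclude $b$. Define

$$u_a:=\frac{h\pi(a)}{S\pi(b)},\qquad U:=\sum_au_a,\qquad U':=U+\frac hS=\frac h{S\pi(b)},\qquad \mathcal E:=\sum_a\phi(u_a,v_a).$$

Averaging over $x\sim q_{r_k}$ gives

$$\mathbb E\,U\le\mathbb E\,U'=h,\qquad \sum_i\mathbb E\,\mathcal E=h\mathcal L_{SE}(r_k;s_{r_k}).\tag{8}$$

Given the other tokens at forward time $r_k$, token $i$ at time $r_k-h$ has law $e^h(\pi-\omega)$. Bayes' rule gives $K_a=\omega e^h(\pi(a)-\omega)/\pi(b)$. Together with (1) and (3), this yields

$$K_a=g(u_a-\omega U'),\qquad U'\le2\kappa,\qquad u_a\ge\frac{\sigma U'}S,\qquad \omega U'\le2\kappa u_a.\tag{9}$$

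Since $1\le g\le1+\kappa$, we also have $|K_a/u_a-1|\le2\kappa$.

### B.2 Step 2: Bounding the one-token error

**Lemma 4.** *For each sampler, with its stated value of $\Gamma$,*

$$\mathrm{KL}\big(K_k^i(x,\cdot)\|\hat K_k^i(x,\cdot)\big)\lesssim\mathcal E+\Gamma\kappa^2U/\sigma.$$

*Proof.* **Case 1: $V>2U$.** Lemma 1(1,2) gives $\mathcal E\ge\phi(U,V)\ge V/8$. Every sampler satisfies

$$\hat K_a\ge\tfrac12e^{-4V}v_a,\qquad \hat K_b\ge e^{-4V}.$$

For $\tau$-leaping, this follows from the events of one firing and no firing. For the other samplers, the weights before rescaling lie in $[v_a/2,2v_a]$ and have sum $W\le2V$. We then use $\min\{1,1/(2W)\}\ge e^{-2W}$ and $1-\min\{W,1/2\}\ge e^{-2W}$.

The KL divergence is therefore at most $\sum_a\phi(K_a,v_a)+2\sum_aK_a+4V$. By Lemma 1(4), $\phi(K_a,v_a)\lesssim u_a+\phi(u_a,v_a)$. The total is $O(\mathcal E+V)=O(\mathcal E)$.

**Case 2: $V\le2U$.** Now $V\le4\kappa\le1/5$, there is no rescaling, and $K_b,\hat K_b\ge1/2$. Lemma 1(1,2) gives

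$$\phi(K_b,\hat K_b)\le(K_b-\hat K_b)^2\le\phi(1-K_b,1-\hat K_b)\le\sum_a\phi(K_a,\hat K_a).$$

It remains to bound the last sum.

*Euler and categorical $\tau$-leaping.* Here $\hat K_a=\theta v_a$ with $|\theta-1|\le V\le4\kappa$. By Lemma 1(4,2),

$$\phi(K_a,\theta v_a)\lesssim\phi(K_a,\theta u_a)+\theta\phi(u_a,v_a)\lesssim\kappa^2u_a+\phi(u_a,v_a).\tag{10}$$

*Other $\tau$-leaping rules.* Here $\hat K_a=e^{-V}v_a+m_a$, where $m_a\ge0$ and $\sum_am_a\le V^2/2\le2U^2$. Apply Lemma 1(4) with intermediate point $K_a+m_a$, and then Lemma 1(1):

$$\phi(K_a,\hat K_a)\lesssim\phi(K_a,K_a+m_a)+\phi(K_a,e^{-V}v_a).$$

The second term is covered by (10). The first is at most $\min\{m_a,m_a^2/(2K_a)\}$. Since $K_a\gtrsim\sigma U/S$, its sum is at most a constant times

$$\min\{U^2,SU^3/\sigma\}\lesssim\min\{1/\kappa,S\}\,\kappa^2U/\sigma.$$

*Tweedie $\tau$-leaping.* By (4) and (9),

$$K_a=g\max\{u_a-\omega(U+h/S),\,u_a/2\},\qquad \hat K_a=g\max\{v_a-\omega(V+h/S),\,v_a/2\}.$$

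Suppose first that $v_a/u_a\notin[1/2,2]$, so that $u_a\lesssim\phi(u_a,v_a)$. Put $\theta_a:=\hat K_a/v_a\in[g/2,g]$. Since $K_a\le2\theta_au_a$, Lemma 1(4) gives

$$\phi(K_a,\hat K_a)\lesssim\phi(K_a,\theta_au_a)+\theta_a\phi(u_a,v_a)\lesssim\phi(u_a,v_a).$$

Otherwise $K_a,\hat K_a\ge u_a/4$ and $|K_a-\hat K_a|\le g(|u_a-v_a|+\omega|U-V|)$. Lemma 1(2) gives

$$\phi(K_a,\hat K_a)\lesssim\phi(u_a,v_a)+\omega^2(U-V)^2/u_a.$$

Because $u_a\ge\omega U$ and $S\omega\le1$, the last terms sum to at most $(U-V)^2/U\le4\phi(U,V)\le4\mathcal E$. ∎

Summing Lemma 4 using (8) and (3), and applying Theorem 1, proves (6) for all the samplers.

### B.3 Step 3: Choosing the parameters

Take the largest $\kappa\le1/20$ with $\Gamma\kappa^2dL\le\varepsilon$ and $\Psi\le\varepsilon$. Then $N\le1+L/\kappa$ gives the stated step counts.

To pass to $q_0$, note that $q_\delta\ge e^{-d\delta}q_0$. Thus $q_\delta=(1-\lambda)q_0+\lambda q'$ for a distribution $q'$, where $\lambda=1-e^{-d\delta}\le\varepsilon^2$. For every $p$,

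$$(1-\lambda)\mathrm{KL}(q_0\|p)+\lambda\mathrm{KL}(q'\|p)=\mathrm{KL}(q_\delta\|p)+I,$$

where $I$ is the mutual information between the mixture label and the sample. It is at most the binary entropy of $\lambda$, which is at most $2\sqrt\lambda$. Hence $\mathrm{KL}(q_0\|p)\le2\mathrm{KL}(q_\delta\|p)+4\varepsilon$. ∎

## C Proof of Theorem 4

### C.1 Step 1: Reducing to binary targets

Lift a target on $\{\pm1\}^d$ to $[S]^d$ by treating each bit as a parity and drawing each token independently and uniformly from its parity class. Lifting preserves TC and commutes with the forward process. By data processing, it suffices to lower-bound the error of the parity vector. From now on, $q_r$, $p_{T-\delta}$, $P_h$, $\hat K_k$ and $\mathsf u$ refer to parities.

Let $x^{(i)}$ be $x$ with bit $i$ flipped. Put $f_r:=q_r/\mathsf u$ and $s_i(x):=f_r(x^{(i)})/f_r(x)$. By Section 2.3 and (9), the parities form a Markov chain. At step $k$, with $r=r_k$ and $h=h_k$, it flips the bits independently with probabilities

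$$\psi_i(x)=\tfrac h2s_i(x)\theta_i(x),\qquad \theta_i(x)=1+O(\kappa),\qquad \psi_i(x)\le3\kappa.\tag{11}$$

Except for Tweedie $\tau$-leaping, $\theta_i$ is one of

$$1,\qquad e^{-V},\qquad \frac{1-e^{-V}}V,\qquad \frac{1-e^{-2V}}{2V},\qquad\text{where } V=h\Big(\frac{s_i}2+\frac12-\frac1S\Big).$$

In these cases $\theta_i\le1$, and $\theta_i$ is nonincreasing in $s_i$.

### C.2 Step 2: Proving part (b)

Take independent bits of mean $1/2$. The sampler keeps them independent. Let $\mu_k=e^{-r_k}/2$ be the true mean, and let $e_k$ be $\mu_k$ minus the sampler's mean. Write $\psi_\pm$ and $\theta_\pm$ for the values in (11) at a bit equal to $\pm1$.

One step acts on the mean by an affine map with slope $1-\psi_+-\psi_-\ge1-2h_k\ge e^{-4h_k}$. Since $\theta_-\le\theta_+\le1$, it sends $\mu_k$ to

$$\mu_k+\tfrac{h_k}2\big[(1+\mu_k)\theta_--(1-\mu_k)\theta_+\big]\le\mu_k(1+h_k).$$

We have $\mu_{k+1}=\mu_ke^{h_k}$ and $e_0>0$. By induction,

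$$e_{k+1}\ge e^{-4h_k}e_k+\mu_kh_k^2/2>0.$$

At least $\lfloor1/\kappa\rfloor$ steps have $r_k\in[1,2]$. Each contributes $\Omega(\kappa^2)$, and subsequent damping multiplies this by at least $e^{-8}$. Thus $e_N\gtrsim\kappa$. Pinsker's inequality for each bit gives $\mathrm{KL}(q_\delta\|p_{T-\delta})\ge de_N^2/2\gtrsim\kappa^2d$. ∎

### C.3 Step 3: Constructing the target for part (a)

**Lemma 5.** *There are universal constants $c_0\in(0,1/2)$ and $C_1\ge1$ such that the following holds. If $\eta\le c_0$, $\kappa m\le c_0$ and $\eta m\ge C_1T$, then some target on $\{\pm1\}^m$ has $\mathrm{TC}(q_0)\le\eta m$ and $\mathrm{KL}(q_\delta\|p_{T-\delta})\gtrsim\eta\kappa^2m^2$.*

This implies (a) with $C_0=2C_1/c_0^2$. If $D\le1/\kappa$, take $m=\lfloor c_0\min\{d,1/\kappa\}\rfloor$ and $\eta=c_0^2D/(2m)$, and pad with independent uniform bits. If $D>1/\kappa$, take $\lfloor\kappa D\rfloor$ independent copies of the $m$-bit target constructed for $D=1/\kappa$, and then pad. The copies fit in $d$ coordinates, and both TC and the output KL divergence add over copies.

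We prove Lemma 5 in the rest of this appendix. Draw $n$ uniformly from $\{0,\dots,m\}$, independent uniform codewords $c_1,\dots,c_{2^n}\in\{\pm1\}^m$, and an independent uniform $\xi\in[0,1]$. Set

$$q^*:=(1-\eta)\mathsf u+\eta2^{-n}\sum_l\delta_{c_l},\qquad q_0:=q^*P_\xi.$$

Every realization has $f_r\ge1-\eta$ and $\mathrm{TC}(q_0)\le\mathrm{KL}(q_0\|\mathsf u)\le\eta m$.

Let $\hat{\mathbb P}$ be the law of the sampler's path $(X_0,\dots,X_N)$. Let $\mathbb P^0$ be the law of the chain started from $\mathsf u$ with kernels $P_{h_k}$. Under $\mathbb P^0$, every $X_k$ is uniform. Define

$$Z:=\frac{d\hat{\mathbb P}}{d\mathbb P^0}\cdot\frac1{f_\delta(X_N)}.$$

Then

$$\mathbb E_{p_{T-\delta}}[1/f_\delta]-1=\mathbb E^0\log Z+\mathbb E^0\phi(1,Z).\tag{12}$$

Write $\bar{\mathbb E}$ for the average over $n$, the codewords and $\xi$. We show that, on average, the second term is $\Omega(\eta\kappa m)$ and the first cannot cancel it.

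### C.4 Step 4: Bounding the mean of $\log Z$

We have $\mathbb E^0\log Z=\mathrm{KL}(\mathsf u\|q_\delta)-\mathrm{KL}(\mathbb P^0\|\hat{\mathbb P})$. The forward equation and $\mathbb E_{\mathsf u}\log s_i=0$ give

$$I(r):=-\frac d{dr}\mathrm{KL}(\mathsf u\|q_r)=\frac12\sum_i\mathbb E_{\mathsf u}[s_i-1]=\frac12\sum_i\mathbb E_{\mathsf u}\phi(1,s_i).$$

Under $P_h$, a bit flips with probability $\psi^0=(1-e^{-h})/2$. By (11), $\psi_i=\psi^0\vartheta s_i$ with $\vartheta=1+O(\kappa)$. We use

$$\phi(1,\vartheta s)=\phi(1,s)+\phi(1,\vartheta)+(\vartheta-1)(s-1).$$

Lemma 1(2) gives $|s-1|\lesssim\phi(1,s)+\sqrt{\phi(1,s)}$ and $\phi(1-\psi^0,1-\psi_i)\lesssim\kappa\,\phi(\psi^0,\psi_i)$. So the KL divergence for one bit and one step is at most

$$\tfrac h2\Big[(1+O(\kappa))\phi(1,s_i)+O(\kappa)\sqrt{\phi(1,s_i)}+O(\kappa^2)\Big].$$

Put $\mathcal I:=\sum_kh_kI(r_k)$. The chain rule and Cauchy–Schwarz yield

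$$\mathrm{KL}(\mathbb P^0\|\hat{\mathbb P})\le\mathcal I+O\big(\kappa\mathcal I+\kappa\sqrt{mT\mathcal I}+\kappa^2mT\big).$$

Let $I^*$ be the function $I$ for the target $q^*$. Then $I(r)=I^*(r+\xi)$, and $\int_0^\infty I^*=\mathrm{KL}(\mathsf u\|q^*)\le-\log(1-\eta)\le2\eta$. The function $\mathbb E_\xi I(r)=\int_r^{r+1}I^*$ therefore has total variation at most $4\eta$. Comparing its Riemann sum with its integral gives

$$\mathbb E_\xi\mathcal I\le\mathbb E_\xi\mathrm{KL}(\mathsf u\|q_\delta)+4\kappa\eta\le3\eta.$$

Combining these bounds with Jensen's inequality for the square root,

$$\bar{\mathbb E}\,\mathbb E^0\log Z\ge-O\big(\kappa\eta+\kappa\sqrt{mT\eta}+\kappa^2mT\big)\ge-O\big(C_1^{-1/2}\big)\,\eta\kappa m.\tag{13}$$

### C.5 Step 5: Showing that $Z$ fluctuates

Call an even index $k$ a *block* if $1\le r_{k+2}<r_k\le2$. There are $\Omega(1/\kappa)$ blocks, and both steps in a block have length $\kappa$. For $r\ge1$ we have $s_i\in[1/3,3]$, and hence $|\partial_r\log f_r|\le m$.

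Let $\gamma>0$ be a universal constant fixed below. For a block $k$, write $f=f_{r_k}$, $x=X_k$ and $y=X_{k+2}$. Let $A_k$ be the event that $x$ and $y$ differ in exactly two bits $i,j$, and that

$$f(x)\le4,\qquad f(x)-f(y)\ge\gamma,\qquad \log\frac{f(x)f(y)}{f(x^{(i)})f(x^{(j)})}\ge\gamma.\tag{14}$$

Let $R$ be the number of blocks for which $A_k$ holds. We take $c_0$ small in terms of $\gamma$.

**One event makes $Z$ fluctuate.** The events $A_k$ depend only on states with even indices. On $\{R\ge1\}$, take the first $k$ for which $A_k$ holds and condition on every state except $X_{k+1}$. Under $\mathbb P^0$, each of the values $X_{k+1}=x$ and $X_{k+1}=x^{(i)}$ has conditional probability at least $\frac14(1-m\kappa^2)\ge\frac15$.

Consider either step of the block, and suppose it starts at $z$ and flips a set $B$ of at most two bits. By (11) and the bound on $\partial_r\log f_r$, its contribution to $\log Z$ is

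$$\sum_{l\in B}\log\frac{f(z^{(l)})}{f(z)}+O(\kappa m).$$

The two choices of $X_{k+1}$ thus give values of $\log Z$ that differ by the logarithm in (14), plus $O(\kappa m)$. This difference is at least $\gamma/2$, so one choice has $|\log Z|\ge\gamma/4$. Therefore

$$\mathbb E^0\phi(1,Z)\gtrsim\mathbb P^0(R\ge1).\tag{15}$$

**Second moment of $R$.** Since $f_r=P_hf_{r-h}$, the sequence $M_k:=f_{r_k}(X_k)\ge1/2$ is a $\mathbb P^0$-martingale. On $A_k$ we have $M_k\le4$ and $M_k-M_{k+2}\ge\gamma/2$. The quantity

$$\frac1{M_{k+2}}-\frac1{M_k}+\frac{M_{k+2}-M_k}{M_k^2}=\frac{(M_{k+2}-M_k)^2}{M_k^2M_{k+2}}$$

is always nonnegative and is at least $\gamma^2/256$ on $A_k$. For any even $l$, its sum over even $k\ge l$ has conditional expectation at most $2$ given $X_0,\dots,X_l$.

The expected number of future events is thus always at most $512/\gamma^2$. It follows that $\mathbb E^0R^2\lesssim\mathbb E^0R$. By Cauchy–Schwarz,

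$$\mathbb P^0(R\ge1)\gtrsim\mathbb E^0R.\tag{16}$$

**First moment of $R$.** Fix a block $k$, the shift $\xi$ and the state $x$. Put $\alpha=e^{-r_k-\xi}\in[e^{-3},e^{-1}]$. Then

$$f(z)=1-\eta+\sum_lW_l(z),\qquad W_l(z):=\eta2^{-n}\ell(c_l,z),\qquad \ell(c,z):=\prod_i(1+\alpha c^iz^i).$$

Fix $i<j$, and let $y$ be $x$ with both bits flipped. Suppose that $c_l$ agrees with $x$ at $i$ and $j$, and that $W:=W_l(x)\in[1,2)$. With $\lambda=(1-\alpha)/(1+\alpha)\le0.91$, the values of $W_l$ at $x,x^{(i)},x^{(j)},y$ are $W,\lambda W,\lambda W,\lambda^2W$. Moreover,

$$1+W<3,\qquad W-\lambda^2W\ge0.17,\qquad (1+W)(1+\lambda^2W)-(1+\lambda W)^2=W(1-\lambda)^2\ge0.008.$$

Hence there are universal $\gamma,\gamma'\in(0,1)$ such that (14) holds whenever $|f-1-W_l|\le\gamma'$ at these four points. This fixes $\gamma$.

At each point, $\sum_{l'\ne l}W_{l'}$ has mean at most $\eta$ and is independent of $c_l$, given $n$. If $c_0\le\gamma'/8$, Markov's inequality shows that it is at most $\gamma'$ at all four points with probability at least $1/2$. The resulting events for different $l$ are disjoint, because $\gamma'<1\le W$. Given $n$, the probability of (14) is therefore at least

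$$\tfrac12\,2^n\,\mathbb P_{c\sim\mathsf u}\big(\eta2^{-n}\ell(c,x)\in[1,2),\ c^i=x^i,\ c^j=x^j\big).$$

Let $\mathbb Q(c):=\mathsf u(c)\ell(c,x)$, a product distribution. On the displayed event, $2^n\mathsf u(c)\ge\eta\mathbb Q(c)/2$. Since $\ell\le2^m$, whenever $\eta\ell\ge1$ exactly one $n\in\{0,\dots,m\}$ puts $\eta2^{-n}\ell$ in $[1,2)$. Also, $\ell\ge1$ forces $c$ and $x$ to agree in at least $m/2$ bits.

Now use $P_{2\kappa}(x,y)\gtrsim\kappa^2$, sum over $i<j$ and average over $n$. Given $x$ and $\xi$, the probability of $A_k$ is at least a constant times

$$\kappa^2\cdot\frac\eta{m+1}\cdot m^2\cdot\mathbb Q(\eta\ell\ge1).$$

Under $\mathbb Q$, $\log\ell$ is a sum of $m$ independent bounded variables, each with mean at least $\alpha^2/2\ge e^{-6}/2$. We have $\log(1/\eta)\le\log m$ and $m\ge C_1$. For large $C_1$, Chebyshev's inequality gives $\mathbb Q(\eta\ell\ge1)\ge1/2$. Summing over blocks,

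$$\bar{\mathbb E}\,\mathbb E^0R\gtrsim\eta\kappa m.\tag{17}$$

### C.6 Step 6: Passing to the output law

Take $C_1$ large. By (12), (13) and (15)–(17), some realization of the target satisfies $\mathbb E_{p_{T-\delta}}[1/f_\delta]-1\gtrsim\eta\kappa m$.

The function $\chi:=1-(1-\eta)/f_\delta$ takes values in $[0,1]$. It satisfies $\mathbb E_{q_\delta}\chi=\eta$ and $\eta-\mathbb E_{p_{T-\delta}}\chi\gtrsim\eta\kappa m$. By Lemma 1(1,2),

$$\mathrm{KL}(q_\delta\|p_{T-\delta})\ge\sum_x\chi(x)\,\phi\big(q_\delta(x),p_{T-\delta}(x)\big)\ge\phi\big(\eta,\mathbb E_{p_{T-\delta}}\chi\big)\gtrsim\eta\kappa^2m^2.$$

This proves Lemma 5 and Theorem 4. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Part 1 is the log-sum inequality. Part 2 is Taylor's theorem in $a$, since $\partial_a^2\phi=1/a$.

The lower bound in part 3 follows from $\log(b/a)\le2(\sqrt{b/a}-1)$. For the upper bound, $\phi(z,1)/(\sqrt z-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log z$ at infinity.

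For part 4, put $z=\log(b/c)$. Then

$$\phi(a,c)=\phi(a,b)+\phi(b,c)+(a-b)z,\qquad \phi(b,c)=b(z-1+e^{-z})\gtrsim b\min\{z^2,|z|\}.$$

If $|z|>1$, use $|a-b|\le b$. Otherwise use $|(a-b)z|\le(a-b)^2/(2b)+bz^2/2$ and part 2. ∎

### D.2 Proof of Lemma 2

Let $F(a_1,\dots,a_d)$ be the entropy of the data after each token $i$ is kept with probability $a_i$ and otherwise resampled uniformly. Let $X$ and $Y$ be states of the forward process with retention probabilities $\alpha<\alpha'$, and put

$$\Phi:=\sum_iH(Y^i\mid X)-H(Y\mid X)\ge0.$$

Step $k$ corresponds to $\alpha=e^{-r_k}$ and $\alpha'=e^{-r_{k+1}}$. In that case $\Phi=\Phi_k$, and

$$\frac{\alpha'-\alpha}{1-\alpha}=\frac{e^{h_k}-1}{e^{r_k}-1}\le\frac{h_k}{r_k}\le\kappa.\tag{18}$$

Let $\alpha^{[i]}$ be $\alpha\mathbf 1$ with entry $i$ changed to $\alpha'$. Tokens are noised independently, so

$$H(Y^i\mid X)=F(\alpha^{[i]})-F(\alpha\mathbf 1)+H(X^i\mid Y^i),$$

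$$H(Y\mid X)=F(\alpha'\mathbf 1)-F(\alpha\mathbf 1)+\sum_iH(X^i\mid Y^i).$$

Therefore

$$\Phi=\sum_i\big[F(\alpha^{[i]})-F(\alpha\mathbf 1)\big]-\big[F(\alpha'\mathbf 1)-F(\alpha\mathbf 1)\big].\tag{19}$$

**Total correlation.** Let $C(a_1,\dots,a_d)$ be the TC of the noised data, and put $c(a):=C(a\mathbf 1)$. The function $C$ is convex in each $a_i$, because it is the KL divergence between two laws that are affine in $a_i$. Also, $F+C$ is a sum of one-variable functions, so $F$ may be replaced by $-C$ in (19). This gives

$$0\le\Phi\le c(\alpha')-c(\alpha)-(\alpha'-\alpha)c'(\alpha)\qquad\text{for all }0<\alpha<\alpha'<1.$$

Thus $c$, which is smooth on $(0,1)$ and continuous on $[0,1]$, is convex. It is nondecreasing because $c\ge0=c(0)$. By (18),

$$\Phi_k\le\int_\alpha^{\alpha'}(\alpha'-a)c''(a)\,da\le\kappa\int_\alpha^{\alpha'}(1-a)c''(a)\,da.$$

The antiderivative $c(a)+(1-a)c'(a)$ lies in $[0,c(1)]$. Hence $\sum_k\Phi_k\le\kappa\,\mathrm{TC}(q_0)$.

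**Dual total correlation.** We use the reverse data-processing and telescoping idea of [8]. Put

$$A:=\sum_iI(Y^i;Y^{-i}\mid X^{-i}),\qquad B:=\sum_iI(X^i;Y^{-i}\mid X^{-i}).$$

Given $Y^i$, the token $X^i$ is independent of the other variables. Hence

$$\Phi=\sum_iI(Y^i;Y^{<i}\mid X)\le\sum_iI(Y^i;Y^{-i}\mid X)=A-B.$$

Using (19) and $H(Y^i\mid Y^{-i})=H(Y^i\mid X^{-i})-I(Y^i;Y^{-i}\mid X^{-i})$, we obtain

$$\mathrm{DTC}(Y)-\mathrm{DTC}(X)=A-\Phi\ge B\ge0.\tag{20}$$

This also holds when $\alpha'=1$.

Let $\pi_1$ and $\pi_0$ be the laws of the clean token $i$ given $(X^{-i},Y^{-i})$ and given $X^{-i}$, respectively. Put $\pi_z=\pi_0+z(\pi_1-\pi_0)$. After noising with retention probability $a$, the KL divergence of $\pi_1$ from $\pi_0$ is

$$a^2\int_0^1(1-z)\sum_b\frac{(\pi_1(b)-\pi_0(b))^2}{a\pi_z(b)+(1-a)/S}\,dz.$$

Its expectations at $a=\alpha'$ and $a=\alpha$ are the $i$-th terms of $A$ and $B$. Comparing the integrands and using (18), at step $k$ we get

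$$A\le\Big(\frac{\alpha'}\alpha\Big)^2\frac{1-\alpha}{1-\alpha'}B\le\frac{e^{2\kappa}}{1-\kappa}B\le(1+4\kappa)B.$$

So $\Phi_k\le4\kappa B$. Telescoping (20) gives $\sum_k\Phi_k\le4\kappa\,\mathrm{DTC}(q_0)$. ∎

### D.3 Proof of Lemma 3

Drop the index $k$, and put $\mu=q_{r_k}$, $\nu=q_{r_{k+1}}$ and $\rho=3\kappa d$. By assumption, $S\rho\le1/16$. The true joint law of the step is

$$J(x,y):=\mu(x)K(x,y)=c_h\,w^{\mathrm{Ham}(x,y)}\nu(y),\qquad w:=\frac{e^h-1}{e^h+S-1},$$

where $c_h=P_h(x,x)$ does not depend on $x$.

An *edit* of $x$ is a pair $e=(i,a)$ with $a\ne x^i$, and $xe$ is the edited state. Put $\beta_e(x):=w\,\nu(xe)/\nu(x)$. By (1) and (3),

$$\beta_e(x)\le\frac\rho d,\qquad \sum_e\beta_e(x)\le\rho,\qquad \sum_{(x,e):\,xe=z}\nu(x)\beta_e(x)=d(S-1)w\,\nu(z)\le\rho\,\nu(z).\tag{21}$$

Suppose that $y=xe_1\cdots e_n$, with edits on distinct coordinates listed in any order. Put $z_l=xe_1\cdots e_l$ and $z_0=x$. Then

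$$J(x,y)=c_h\nu(x)\prod_l\beta_{e_l}(z_{l-1}).$$

Define

$$J^\circ(x,y):=c_h\nu(x)\prod_l\beta_{e_l}(x).$$

Each row of $J^\circ$ is proportional to a product law, and $J^\circ=J$ at Hamming distance at most one. Finally, put

$$G:=\big(\sqrt J-\sqrt{J^\circ}\big)^2,\qquad \mathcal G:=\sum_{\mathrm{Ham}(x,y)=2}G(x,y).$$

**Step 1: $\mathcal G\lesssim\Phi$.** Fix $x$, and let $\Pi$ be the product of the marginals of $K(x,\cdot)$. By (21), the $K(x,\cdot)$-mass at distance $n$ is at most $K(x,x)\rho^n/n!$. So $K(x,x)\ge e^{-\rho}$ and the mean distance is at most $2\rho$. A union bound then gives $\Pi(x)\ge1-2\rho$.

Let $a_0=\sqrt{K(x,x)}$ and $a_e=\sqrt{K(x,xe)}$, and define $b_0,b_e$ from $\Pi$ in the same way. Then $a_0,b_0\in[1/2,1]$, and the vectors $a=(a_e)$ and $b=(b_e)$ have norm at most one. At $y=xee'$,

$$\sqrt{J^\circ(x,y)/\mu(x)}=a_ea_{e'}/a_0,\qquad \sqrt{\Pi(y)}=b_eb_{e'}/b_0.$$

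Moreover,

$$\Big\|\frac{a\otimes a}{a_0}-\frac{b\otimes b}{b_0}\Big\|_2\lesssim\|a-b\|_2+|a_0-b_0|\lesssim\big\|\sqrt{K(x,\cdot)}-\sqrt\Pi\big\|_2.$$

The triangle inequality and Lemma 1(3) give $\sum_{y:\mathrm{Ham}(x,y)=2}G(x,y)\lesssim\mu(x)\mathrm{TC}(K(x,\cdot))$. Now sum over $x$.

**Step 2: Three or more edits.** Fix $n\ge3$ and an ordered list of edits. Transform $J^\circ(x,y)$ into $J(x,y)$ in $\binom n2$ moves. For $j=1,\dots,n-1$ in turn, and for each $l>j$, change the argument of $\beta_{e_l}$ from $z_{j-1}$ to $z_j$.

With $z=z_{j-1}$, the squared change in the square root of the product at move $(j,l)$ is

$$c_h\nu(x)\prod_{p<j}\beta_{e_p}(z_{p-1})\cdot\beta_{e_j}(z)\Big(\sqrt{\beta_{e_l}(ze_j)}-\sqrt{\beta_{e_l}(z)}\Big)^2\cdot\prod_{p>j,\ p\ne l}\beta_{e_p}(\zeta_p),$$

where each $\zeta_p$ is $z$ or $ze_j$.

By (21), summing over the edits in the last product costs at most $\rho^{n-j-1}$. With $z$ fixed, the sum of $\nu(x)\prod_{p<j}\beta_{e_p}(z_{p-1})$ over $x,e_1,\dots,e_{j-1}$ is at most $\rho^{j-1}\nu(z)$. The remaining sum over $z,e_j,e_l$ equals $2\mathcal G$. Cauchy–Schwarz over the moves therefore gives

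$$n!\sum_{\mathrm{Ham}(x,y)=n}G(x,y)\le2\binom n2^2\rho^{n-2}\mathcal G.$$

By (1), $J/J^\circ\le(2S/\delta)^{2n}$ at distance $n$. Applying Lemma 1(3) and summing over $n$,

$$\sum_{\mathrm{Ham}(x,y)\ge3}\phi(J,J^\circ)\lesssim\rho\log(S/\delta)\,\mathcal G.\tag{22}$$

**Step 3: Rerouting two edits.** For each ordered pair $(x,y)$ at distance two, put $\Delta(x,y):=J(x,y)-J^\circ(x,y)$. Give the pair the two-edge *route* from $x$ to $y$ that edits the smaller coordinate first.

Orient each Hamming edge as $(z,z')$ with $\nu(z')\ge\nu(z)$, breaking ties arbitrarily. Define

$$\mathcal F(z,z'):=\sum_{\text{routes using }z\to z'}\Delta\ -\sum_{\text{routes using }z'\to z}\Delta,\qquad \mathcal F(z',z):=0.$$

Set

$$\tilde J:=\begin{cases}J+\mathcal F&\text{at distance }1,\\ J^\circ&\text{at distance }2,\\ J&\text{at distance at least }3,\end{cases}$$

and choose the diagonal so that row $x$ sums to $\mu(x)$. Telescoping along each route shows that

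$$\sum_{x,y}(\tilde J-J)(x,y)\,\big(\chi(y)-\chi(x)\big)=0\qquad\text{for every function }\chi.$$

Thus the column sums of $\tilde J$ equal $\nu$.

Since $\Delta^2\le2(J+J^\circ)G$, every set $\mathcal A$ of pairs at distance two satisfies

$$\Big(\sum_{\mathcal A}|\Delta|\Big)^2\le2\Big(\sum_{\mathcal A}(J+J^\circ)\Big)\Big(\sum_{\mathcal A}G\Big).\tag{23}$$

We next bound the total $(J+J^\circ)$-mass of the routes using a directed edge $v\to ve$. By (21),

$$\sum_{e'}(J+J^\circ)(v,vee')=J(v,ve)\sum_{e'}\big(\beta_{e'}(ve)+\beta_{e'}(v)\big)\le2\rho J(v,ve),\tag{24}$$

where $e'$ ranges over edits on other coordinates. This covers the routes that use the edge first.

A route that uses the edge second starts at one of at most $d(S-1)$ neighbors $x$ of $v$. Its mass is

$$c_hw\,\nu(v)\big(\beta_e(v)+\beta_e(x)\big)\le2c_hw\,\nu(v)\,\rho/d.$$

For an oriented edge, $J(z,z')=c_hw\max\{\nu(z),\nu(z')\}$. The routes using it in either direction thus have total mass at most $4S\rho J(z,z')$. Using (23) and the fact that each route has two edges,

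$$|\mathcal F|\le4S\rho J\le J/4,\qquad \sum_{\mathrm{Ham}(x,y)=1}\frac{\mathcal F^2}J\le16S\rho\,\mathcal G.\tag{25}$$

On the diagonal,

$$(\tilde J-J)(x,x)=\sum_y\Delta(x,y)-\sum_e\mathcal F(x,xe).$$

By (21), row $x$ has $(J+J^\circ)$-mass at most $\rho^2J(x,x)$ at distance two, and $J$-mass at most $\rho J(x,x)$ at distance one. Hence $|(\tilde J-J)(x,x)|\le J(x,x)/4$. Equations (23), (25) and Cauchy–Schwarz also give

$$\sum_x\frac{(\tilde J-J)(x,x)^2}{J(x,x)}\lesssim S\rho\,\mathcal G.\tag{26}$$

In particular $\tilde J>0$, so $\tilde K(x,y):=\tilde J(x,y)/\mu(x)$ is a Markov kernel with $\mu\tilde K=\nu$.

**Step 4: Total correlation of the new kernel.** Write $J^\circ(x,\cdot)=\mu(x)\lambda_x\Pi_x^\circ$, where $\Pi_x^\circ$ is a product law. By (5),

$$\sum_y\phi\big(\tilde K(x,y),\lambda_x\Pi_x^\circ(y)\big)=\mathrm{KL}\big(\tilde K(x,\cdot)\|\Pi_x^\circ\big)+\phi(1,\lambda_x)\ge\mathrm{TC}(\tilde K(x,\cdot)).$$

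Pairs at distance two contribute nothing to $\sum\phi(\tilde J,J^\circ)$. At smaller distances use Lemma 1(2), (25) and (26), and at larger distances use (22). We obtain

$$\mathbb E_{x\sim\mu}\mathrm{TC}(\tilde K(x,\cdot))\le\sum_{x,y}\phi(\tilde J,J^\circ)\lesssim\rho(S+\log\delta^{-1})\,\mathcal G.\tag{27}$$

**Step 5: Marginals of the new kernel.** For an edit $e=(i,a)$ of $x$, put

$$m_e(x):=\mu(x)\big(\tilde K^i-K^i\big)(x,a)=\mathcal F(x,xe)-\sum_{e'}\Delta(x,xee').$$

By (23)–(25),

$$|m_e(x)|\le\big(\tfrac14+2\rho\big)J(x,xe)\le\tfrac12J(x,xe),\qquad \sum_{x,e}\frac{m_e(x)^2}{J(x,xe)}\lesssim S\rho\,\mathcal G.$$

The corresponding difference at $a=x^i$ is $-\sum_{a\ne x^i}m_{(i,a)}(x)$. Its absolute value is at most $\rho J(x,x)/2$. By Cauchy–Schwarz, its square is at most

$$\rho J(x,x)\sum_{e\text{ on coordinate }i}\frac{m_e(x)^2}{J(x,xe)}.$$

Finally, $\mu(x)K^i(x,a)\ge J(x,xe)$ and $\mu(x)K^i(x,x^i)\ge J(x,x)$. Therefore $K^i/2\le\tilde K^i\le2K^i$, and Lemma 1(2) gives

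$$\mathbb E_{x\sim\mu}\sum_i\mathrm{KL}\big(\tilde K^i(x,\cdot)\|K^i(x,\cdot)\big)\lesssim S\rho\,\mathcal G.$$

Combining this with (27), Step 1 and $\rho=3\kappa d$ proves the lemma. ∎
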